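\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bt}{{\bf t}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bs}{{\bf s}}
\newcommand{\be}{{\bf e}}

\begin{document}
\title{\bf\Large Copositivity Detection of Tensors:\\ Finite Termination and Optimal Complexity}
\author{Claude}
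\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplicial partition method of Chen, Huang and Qi confirms the copositivity of a strictly copositive tensor in finitely many iterations. We determine which tensors the method can confirm, and how fast. First, we give a necessary and sufficient condition for the existence of a finite run. Second, we prove a trichotomy for every copositive tensor $\A$: the least number of iterations for the relaxation $\A+\sigma\E$ is bounded, or unbounded but polylogarithmic in $1/\sigma$, or at least a power of $1/\sigma$. Each case has an algebraic description. Third, for order $m\ge4$ and dimension $n\ge3$ we show that the optimal worst-case number of iterations is $\Theta(\kappa^{(n-2)/4})$, where $\kappa$ is the norm of the tensor divided by the minimum of its form on the standard simplex. An explicit splitting rule attains this bound. Every rule that ignores the input, including longest-edge bisection, needs $\Omega(\kappa^{(n-2)/2})$ iterations.
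\end{abstract}

\section{Introduction}

Copositivity of a symmetric tensor means that its form is nonnegative at all vectors with nonnegative entries \cite{Qi}. The notion arises in conic reformulations of polynomial optimization \cite{PVZ}, in complementarity problems and in vacuum stability \cite{CHQ2}. Recognizing it is co-NP-complete already for matrices \cite{MK}.

Chen, Huang and Qi \cite{CHQ} extended the method of Bundfuss and D\"ur \cite{BD} from matrices to tensors. The method bisects the standard simplex repeatedly and applies a sign test to each piece. Their main theorem \cite[Theorem 5.1]{CHQ} says that, if the pieces are made to shrink, the method stops on every tensor that is strictly copositive or not copositive. For any other tensor $\A$ they pass to $\A+\sigma\E$, where $\sigma>0$ and $\E$ is the tensor of ones. Two questions remain. Exactly which tensors can be confirmed by the sign test? And how many iterations are needed?

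The test asks for nonnegative Bernstein coefficients, and it also underlies successive difference substitution \cite{HX}. On the first question, Xu and Yao \cite{XY} derived a necessary condition for the termination of such substitutions from a majorization order on monomials. Sloth \cite{Sloth} found a nonnegative quartic that fails the test on every subdivision. The corresponding question for P\'olya's certificate was answered in \cite{CPR}. On the second question, the best general bound known to us follows from the quadratic convergence of Bernstein coefficients \cite{Leroy}. It is $O(\kappa^{(n-1)/2})$ simplices, where $n$ is the dimension and $\kappa$ is the norm of the tensor divided by the minimum of its form on the simplex. Recently, Ahmadi, Dash, Hua and Stellato \cite{ADHS} bounded the size of related sign certificates for positive definite forms. Other work changes the certificate: stronger local tests are given in \cite{CHQ2,HP,ADHS}, and the semidefinite algorithm of Nie, Yang and Zhang \cite{NYZ} stops on all inputs.

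In this paper we keep the test of \cite{CHQ}, choose the bisections freely, and answer both questions.
\begin{itemize}
\item A finite run confirming copositivity exists if and only if certain leading entries of the tensor are positive in every nonnegative basis (Theorem \ref{t:finite}).
\item For each copositive $\A$, the cost of $\A+\sigma\E$ is bounded, or unbounded and polylogarithmic, or at least a power of $1/\sigma$. We characterize the three cases (Theorem \ref{t:tri}).
\item An explicit rule needs $O(\kappa^{(n-2)/4})$ iterations (Theorem \ref{t:alg}). For order $m\ge4$, no covering by simplices does better in the worst case (Theorem \ref{t:lower}). The longest-edge rule used in \cite{CHQ,CHQ2} needs at least the square of this number (Theorem \ref{t:obl}).
\end{itemize}

Section 2 fixes notation and gives two lemmas. Section 3 contains the lower bounds. Section 4 gives the termination criterion and the trichotomy, and Section 5 gives the optimal algorithm. Section 6 treats examples, including the three sextics on which the experiments of \cite{CHQ} did not stop. Section 7 concludes.

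\section{Preliminaries}

Throughout, $m\ge3$ and $n\ge3$ are fixed, $d=n-1$, and $[n]=\{1,\dots,n\}$. Let $S_{m,n}$ be the space of real symmetric tensors of order $m$ and dimension $n$, with the Frobenius norm. For $\A=(a_{i_1\cdots i_m})\in S_{m,n}$ put
$$
\A[\bx^1,\dots,\bx^m]=\sum a_{i_1\cdots i_m}x^1_{i_1}\cdots x^m_{i_m},\qquad f_\A(\bx)=\A[\bx,\dots,\bx].
$$
Let $H=\{\bx:\sum x_i=1\}$ and $S_0=H\cap\R^n_+$. A \emph{simplex} is always a $d$-dimensional simplex in $S_0$. Put $\mu(\A)=\min_{S_0}f_\A$. Then $\A$ is copositive if $\mu(\A)\ge0$, and strictly copositive if $\mu(\A)>0$. In the latter case we set $\kappa(\A)=\|\A\|/\mu(\A)\ge1$. The letters $c,C$ denote positive constants. They depend only on $m$ and $n$, except in Section 4, where they may also depend on $\A$.

\begin{definition}
A set $K\subseteq\R^n$ is \emph{accepted} for $\A$ if $\A[\bx^1,\dots,\bx^m]\ge0$ for all $\bx^1,\dots,\bx^m\in K$.
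\end{definition}

Subsets and convex conic hulls of accepted sets are accepted. So a simplex is accepted exactly when its vertex set is, and this is the test of \cite{CHQ}.

To \emph{bisect} a simplex is to split it in two at an interior point of an edge. The \emph{partition method} \cite[Algorithm 5.1]{CHQ} keeps a list of simplices, initially $\{S_0\}$. Each iteration examines one of them. If $f_\A<0$ at a vertex, the method reports that $\A$ is not copositive. Otherwise the simplex is discarded if it is accepted, and replaced by the two parts of a bisection if it is not. When the list is empty, the method reports that $\A$ is copositive.

Let $T(\A)$ be the least number of iterations in a run that reports copositivity. Let $N(\A)$ be the least number of accepted simplices covering $S_0$. Both may be infinite, and $N(\A)\le T(\A)$. If successive bisections divide $S_0$ into $r$ accepted simplices, then $T(\A)\le2r-1$.

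\begin{lemma}\label{l:cut}
Given $L\ge1$ hyperplanes, successive bisections divide any simplex into at most $2^{nL}$ simplices, each lying weakly on one side of each hyperplane. If the hyperplanes are parallel, $(2L)^n$ simplices suffice.
\end{lemma}

\begin{proof}
Let $L=1$. If two vertices lie strictly on opposite sides, bisect their edge where it meets the hyperplane. Both parts have one more vertex on the hyperplane, so at most $n$ rounds are needed. In general, treat the hyperplanes in turn. If they are parallel, treat the median one first. At most $L/2$ of the others meet the interior of any resulting piece, so the recursion has depth at most $1+\log_2L$.
\end{proof}

We call this operation \emph{cutting}. If finitely many polyhedral cones cover $\R^n_+$ and we cut $S_0$ by all their bounding hyperplanes, then every piece lies in one of the cones. Indeed, it lies in any of the cones that contains an interior point of it.

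A polynomial $g$ of degree at most $m$ on an affine space has a unique symmetric multiaffine \emph{polar form} $\hat g$ in $m$ arguments with $\hat g(\by,\dots,\by)=g(\by)$; see \cite{Ram}. For affine functions $\ell_1,\dots,\ell_k$ with $k\le m$, the polar form of their product is
\begin{equation}\label{e:polar}
\text{the average of }\ \ell_1(\by^{p_1})\cdots\ell_k(\by^{p_k})\ \text{ over all distinct }p_1,\dots,p_k\in[m].
\end{equation}
Every such polynomial $g$ on $H$ is the restriction of a unique $f_\A$, and then $\hat g=\A[\cdot,\dots,\cdot]$ on $H^m$.

For a polynomial $p$ on $\R^k$ and $h>0$, call a point $\by$ \emph{$h$-flat} for $p$ if
$$
\sum_{\beta\ne0}\frac{|\partial^\beta p(\by)|}{\beta!}\,h^{|\beta|}\le\frac12|p(\by)|.
$$
The next lemma is a form of the classical estimate for logarithmic derivatives.

\begin{lemma}\label{l:flat}
Let $p$ have degree at most $D$.

{\bf (i)} The points of a unit cube that are not $h$-flat for $p$ have measure at most $C(k,D)h$.

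{\bf (ii)} If $\by'$ is $4h$-flat for $p$ and $\|\by-\by'\|_\infty\le h$, then $\by$ is $h$-flat for $p$.
\end{lemma}

\begin{proof}
(i) Put $\lambda=\log(3/2)/(kh)$, and let $q=\partial^\beta p$ be nonzero, where $\beta=0$ is allowed. On almost every line parallel to the $i$th axis, $q$ is a nonzero polynomial in one variable. At distance more than $D/\lambda$ from its complex roots we have $|\partial_iq|\le\lambda|q|$. So this inequality holds on the cube outside a set of measure $2D^2/\lambda$. Outside the union of these sets over $i$ and $\beta$, we have $|\partial^\beta p|\le\lambda^{|\beta|}|p|$ for all $\beta$. There the sum is at most $(e^{k\lambda h}-1)|p|=|p|/2$.

(ii) By Taylor expansion at $\by'$, the sum at $\by$ with parameter $h$ is at most the sum at $\by'$ with parameter $2h$, hence at most $|p(\by')|/4$. Also $|p(\by)|\ge\frac78|p(\by')|$.
\end{proof}

\section{Lower bounds for copositivity detection}

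Both results of this section use one entry of the test. For $\bx,\by\in H$,
\begin{equation}\label{e:tan}
\A[\bx,\dots,\bx,\by]=f_\A(\bx)+\tfrac1m\nabla f_\A(\bx)^T(\by-\bx).
\end{equation}

\begin{theorem}\label{t:lower}
Let $m\ge4$. There is a tensor $\mathcal Q\in S_{m,n}$ with $\mu(\mathcal Q)=0$ such that $N(\mathcal Q+\sigma\E)\ge c\,\sigma^{-(n-2)/4}$ for all $\sigma\in(0,1]$.
\end{theorem}

\begin{proof}
Let $\bz$ be the barycenter of $S_0$, let $r=1/(2n)$, and put $q(\bx)=\|\bx-\bz\|_2^2-r^2$. Define $\mathcal Q$ by $f_{\mathcal Q}=q^2$ on $H$. We may assume $\sigma\le r^4$. Then $\Gamma=\{\bx\in H:q(\bx)=\sqrt\sigma\}$ is an $(n-2)$-sphere in $S_0$ of radius at least $r$. For $\bx,\by\in\Gamma$ we have $2(\bx-\bz)^T(\by-\bx)=-\|\bx-\by\|_2^2$, so (\ref{e:tan}) gives
$$
(\mathcal Q+\sigma\E)[\bx,\dots,\bx,\by]=2\sigma-\tfrac2m\sqrt\sigma\,\|\bx-\by\|_2^2 .
$$
Hence an accepted set meets $\Gamma$ in a set of diameter at most $\sqrt m\,\sigma^{1/4}$. At least $c\sigma^{-(n-2)/4}$ such sets are needed to cover $\Gamma$.
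\end{proof}

A splitting rule is \emph{oblivious} if the bisection of each simplex is fixed independently of the input. Longest-edge bisection with fixed tie-breaking \cite[Algorithm 6.1]{CHQ} is an example.

\begin{theorem}\label{t:obl}
For every oblivious rule and every $\sigma\in(0,1]$, there is a tensor $\A$ with $\|\A\|\le C$ and $\mu(\A)=\sigma$ on which the method needs at least $c\,\sigma^{-(n-2)/2}$ iterations.
\end{theorem}

\begin{proof}
The rule defines an infinite binary tree of simplices. Choose $i\in[n]$ and $t\in[0,1]$ uniformly at random, and let $f_\A=(x_i-t)^2+\sigma$ on $H$. If $x_i=t+\sqrt\sigma$ and $y_i=t-m\sqrt\sigma$, then (\ref{e:tan}) equals $-2\sigma/m<0$.

Call a node large if its $\ell_\infty$-diameter exceeds $(m+2)\sqrt\sigma$. A large node contains such a pair $\bx,\by$ with probability at least $\sqrt\sigma/n$. In that event neither it nor any of its ancestors is accepted, so it must be examined.

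Let $B$ be the number of large nodes. If $B$ is finite, then the maximal nodes that are not large divide $S_0$ into $B+1$ simplices of volume at most $C\sigma^{d/2}$. Thus $B+1\ge c\sigma^{-d/2}$ in any case. The expected number of iterations is at least $\max\{1,B\sqrt\sigma/n\}\ge c\sigma^{-(d-1)/2}$.
\end{proof}

\section{Termination criteria based on simplicial partition}

Let $U=(\bu_1,\dots,\bu_n)$ be an ordered basis of $\R^n$. For $\eps>0$ put
$$
\bw_k(\eps)=\sum_{j\le k}\eps^{j-1}\bu_j,\qquad
K(U,\eps)=\Big\{\sum t_j\bu_j:\ 0\le t_{j+1}\le\eps t_j\text{ for }j<n\Big\}.
$$
The cone $K(U,\eps)$ is generated by $\bw_1(\eps),\dots,\bw_n(\eps)$.

Consider a polyhedral cone $K$ given by inequalities $\ell\ge0$. We say that $K$ \emph{absorbs} $U$ if, for each of these nonzero functionals $\ell$, the first nonzero number among $\ell(\bu_1),\dots,\ell(\bu_n)$ is positive. This holds if and only if $\bw_n(\eps)\in K$ for a sequence $\eps\downarrow0$. It implies $\bw_k(\eps)\in K$ for all $k$ and all small $\eps$. In particular, $K(U,\eps)$ absorbs $U$. We call $U$ a \emph{frame} if all $\bu_j$ lie in $\R^n_+$.

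We begin with a compactness statement, analogous to the compactness of spaces of orderings in real algebra \cite{BCR}.

\begin{lemma}\label{l:cover}
If every frame is absorbed by some member of a family of polyhedral cones, then finitely many members cover $\R^n_+$.
\end{lemma}

\begin{proof}
Add the half-spaces $\{x_i\le0\}$ to the family. An ordered basis $U$ absorbed by none of them is absorbed by $\R^n_+$. For small $\eps$ the basis $(\bw_k(\eps))_k$ is then a frame, and it is absorbed by the same cones as $U$. So every ordered basis is absorbed by a member of the enlarged family. It suffices to show that any family with this property has finitely many members covering the whole space. The original members among them then cover the open orthant, and hence its closure.

We use induction on the dimension, the case of dimension one being clear. Fix $\bu_1\ne{\bf 0}$. For each member $K$ containing $\bu_1$, the inequalities of $K$ that are active at $\bu_1$ define a cone $K'$ in $\R^n/\R\bu_1$. Any ordered basis of the quotient lifts to a basis $(\bu_1,\dots,\bu_n)$. If $K$ absorbs the lift, then $\bu_1\in K$ and $K'$ absorbs the given basis. By induction, finitely many $K'$ cover the quotient. The corresponding cones $K$ cover a neighborhood of $\bu_1$, because their other inequalities hold strictly there. Compactness of the unit sphere finishes the proof.
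\end{proof}

For $J=(j_1,\dots,j_m)\in[n]^m$, write $\A_U(J)=\A[\bu_{j_1},\dots,\bu_{j_m}]$ and $|J|=\sum j_l$. Tuples are compared componentwise. The order in the next definition is the majorization order, which was used for a necessary condition in \cite{XY}.

\begin{definition}
Let $I$ be a nondecreasing tuple. The entry $\A_U(I)$ is \emph{leading} if it is nonzero and $\A_U(J)=0$ for every nondecreasing $J\le I$ with $J\ne I$.
\end{definition}

\begin{theorem}\label{t:finite}
For $\A\in S_{m,n}$ the following assertions are equivalent.

{\bf (i)} $T(\A)<\infty$.

{\bf (ii)} $N(\A)<\infty$.

{\bf (iii)} In every frame, all leading entries of $\A$ are positive.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). For a frame $U$ and a nondecreasing tuple $I$, multilinearity gives
\begin{equation}\label{e:exp}
\A[\bw_{i_1}(\eps),\dots,\bw_{i_m}(\eps)]=\sum_{J\le I}\eps^{|J|-m}\A_U(J).
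\end{equation}
Here $J$ need not be sorted, but $J\le I$ implies that the sorted version of $J$ is also at most $I$.

Assume (ii). The cone over one of the finitely many accepted simplices contains $\bw_n(\eps)$ for a sequence $\eps\downarrow0$, so it absorbs $U$. Thus (\ref{e:exp}) is nonnegative for small $\eps$. If $\A_U(I)$ is leading, only the term $J=I$ is nonzero. This proves (iii).

Assume (iii). In (\ref{e:exp}), a nonzero term with $|J|$ minimal is, after sorting $J$, a leading entry. So (\ref{e:exp}) is identically zero or has a positive lowest coefficient. Therefore each frame $U$ has an accepted cone $K(U,\eps)$. By Lemma \ref{l:cover}, finitely many of these cones cover $\R^n_+$. Cutting $S_0$ by their bounding hyperplanes proves (i).
\end{proof}

If $\A$ is strictly copositive, the only leading entry is $f_\A(\bu_1)>0$, and we recover the result of \cite{CHQ}. The criterion also covers nondegenerate zeros.

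\begin{corollary}\label{c:second}
Let $\A$ be copositive. Suppose that for each zero $\bx\in S_0$ of $f_\A$ and each $\by\in\R^n_+\setminus\R\bx$, we have $\A[\bx,\dots,\bx,\by]>0$ or $\A[\bx,\dots,\bx,\by,\by]>0$. Then $T(\A)<\infty$.
\end{corollary}

\begin{proof}
Only frames with $f_\A(\bu_1)=0$ need attention. By (\ref{e:tan}), the entries at $(1,\dots,1,j)$ are nonnegative, since $f_\A$ is minimal at $\bu_1$. One of the entries at $(1,\dots,1,2)$ and $(1,\dots,1,2,2)$ is positive. Every nondecreasing tuple with two or more indices above $1$ is at least as large as both of these. So no negative entry is leading.
\end{proof}

We turn to the relaxation $\A+\sigma\E$. For a frame $U$ write
$$
f_U(\bt)=f_\A\Big(\sum t_j\bu_j\Big)=\sum_\alpha b_\alpha\bt^\alpha,\qquad F_U(\bt)=\sum_\alpha|b_\alpha|\bt^\alpha .
$$
The following condition is a real version of nondegeneracy with respect to the Newton polyhedron.

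\begin{definition}
A frame $U$ is \emph{cancellation-free} for $\A$ if there is $\eps\in(0,1]$ such that $f_U(\bt)\ge\eps F_U(\bt)$ whenever $0\le t_{j+1}\le\eps t_j$ for all $j<n$.
\end{definition}

\begin{lemma}\label{l:log}
Let $S$ be a simplex with vertices $\bv_1,\dots,\bv_n$. Suppose that
$$
\eps G(\lambda)\le f_\A\Big(\sum\lambda_i\bv_i\Big)\le G(\lambda)\qquad(\lambda\in\R^n_+),
$$
where $\eps\in(0,1]$ and $G$ is a form of degree $m$ with nonnegative coefficients. Then, as $\sigma\downarrow0$, bisections divide $S$ into $O(\log^{n^2}(1/\sigma))$ simplices accepted for $\A+\sigma\E$.
\end{lemma}

\begin{proof}
Let $\B$ be $\A+\sigma\E$ in the coordinates $\lambda$, and put $G_\sigma=G+\sigma(\sum\lambda_i)^m$. Then $\eps G_\sigma\le f_\B\le G_\sigma$ on $\R^n_+$. Fix a small $\eta\in(0,1/(4n)]$. For each $i$, cut $S$ by the hyperplanes $\lambda_i=\eta\sigma(1+\eta)^l$, $l\ge0$, that meet it. Lemma \ref{l:cut} gives the stated number of pieces.

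On a piece, each $\lambda_i$ lies in an interval $[a_i,(1+\eta)a_i]$ or in $[0,\eta\sigma]$. In the latter case put $a_i=0$. Then $\sum a_i\ge1/2$, so $\sigma\le2^mG_\sigma(\ba)$. Each point of the piece is within $\ell_1$-distance $n\eta\sigma$ of a componentwise product $\ba*\bs$ with $\bs\in[1,1+\eta]^n$.

The form $\bs\mapsto f_\B(\ba*\bs)$ takes values in $[0,G_\sigma(\ba)]$ on $[0,1]^n$. By equivalence of norms, its coefficients are at most $CG_\sigma(\ba)$ in absolute value. Thus, for any $m$ points of the piece,
$$
\B[\lambda^1,\dots,\lambda^m]\ge f_\B(\ba)-C\eta G_\sigma(\ba)-C\eta\sigma\ge(\eps-C'\eta)G_\sigma(\ba).
$$
This is positive if $\eta$ is small, independently of $\sigma$.
\end{proof}

\begin{theorem}\label{t:tri}
Let $\A$ be copositive. Exactly one of the following cases occurs, where $\sigma\downarrow0$.

{\bf (a)} All leading entries in all frames are positive. Then $T(\A+\sigma\E)\le T(\A)<\infty$.

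{\bf (b)} Some frame has a negative leading entry, and all frames are cancellation-free. Then $N(\A+\sigma\E)\to\infty$ and $T(\A+\sigma\E)=O(\log^{n^2}(1/\sigma))$.

{\bf (c)} Some frame is not cancellation-free. Then $N(\A+\sigma\E)\ge c\,\sigma^{-\delta}$ for some $\delta>0$.
\end{theorem}

\begin{proof}
The three hypotheses are exhaustive, and the three conclusions exclude each other. Case (a) follows from Theorem \ref{t:finite}, since a simplex accepted for $\A$ is accepted for $\A+\sigma\E$.

\smallskip\noindent\emph{Case (b).} Suppose that $N(\A+\sigma\E)$ is bounded along a sequence $\sigma\downarrow0$. Along a subsequence, the vertices of the covering simplices converge. The limiting convex hulls are accepted for $\A$ and cover $S_0$. The degenerate ones are nowhere dense and can be dropped. So $N(\A)<\infty$, contrary to Theorem \ref{t:finite}.

By Lemma \ref{l:cover}, finitely many cones $K(U,\eps)$ on which $f_U\ge\eps F_U$ cover $\R^n_+$. Cut $S_0$ so that each piece lies in one of them. On a piece, the $t_j$ are linear forms with nonnegative coefficients in the barycentric coordinates $\lambda$. Hence Lemma \ref{l:log} applies to it with $G(\lambda)=F_U(\bt(\lambda))$.

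\smallskip\noindent\emph{Case (c).} We first find a curve on which the dominant part of $f_U$ vanishes. Let $U$ be a frame that is not cancellation-free. By continuity and homogeneity, the semialgebraic set
$$
X=\{(\eps,\bt):\ t_1=1,\ \ 0<t_{j+1}<\eps t_j\ (j<n),\ \ f_U(\bt)<\eps F_U(\bt)\}
$$
has $(0,\be_1)$ in its closure. The curve selection lemma \cite[Proposition 8.1.13]{BCR} states that a point in the closure of a semialgebraic set is the value at $s=0$ of a real analytic arc lying in the set for small $s>0$. Along such an arc in $X$,
$$
t_j(s)=\zeta_js^{\omega_j}(1+O(s)),\qquad \zeta_j>0,
$$
with integers $0=\omega_1<\dots<\omega_n$. Since $0\le f_U<\eps F_U$ on $X$, some $b_\alpha$ is nonzero. Put
$$
\nu=\min\{\omega^T\alpha:b_\alpha\ne0\},\qquad g(\bt)=\sum_{\omega^T\alpha=\nu}b_\alpha\bt^\alpha .
$$
Along the arc, $f_U=s^\nu(g(\zeta)+O(s))$, $F_U=O(s^\nu)$ and $f_U/F_U\to0$. Therefore $g(\zeta)=0$, and the nonzero form $g$ vanishes on the curve $\gamma(\tau)=(\zeta_j\tau^{\omega_j})_{j\in[n]}$.

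Next we rescale. Given a small $\sigma$, define $s$ by $\sigma=s^{\nu+1}$, and put
$$
L_s\bt=\sum s^{\omega_j}t_j\bu_j,\qquad \B_s[\bt^1,\dots,\bt^m]=s^{-\nu}(\A+\sigma\E)[L_s\bt^1,\dots,L_s\bt^m].
$$
Then $\B_s=\B_0+O(s)$, where $\B_0\ne0$ is the tensor of $g$.

Suppose $N$ simplices accepted for $\A+\sigma\E$ cover $S_0$. The cone over one of them contains $L_s\gamma(\tau)$ for all $\tau$ in a set $Y\subseteq[1,2]$ of measure at least $1/N$. Let $\bz_1,\dots,\bz_n$ be the preimages of its vertices under $L_s$. Then all numbers $\B_s[\bz_{i_1},\dots,\bz_{i_m}]$ are nonnegative. Write $\gamma(\tau)=\sum\lambda_i(\tau)\bz_i$. The $\lambda_i$ are polynomials of degree at most $\omega_n$, nonnegative on $Y$.

By Lemma \ref{l:flat}(i), for $h=c/N\le1$ some $\tau_0\in Y$ is $h$-flat for every $\lambda_i$. Thus $|\lambda_i^{(k)}(\tau_0)|\le k!\,h^{-k}\lambda_i(\tau_0)$ for all $k\ge0$. Expanding in the basis $(\bz_i)$, we get for $0\le k_1,\dots,k_m\le d$ that
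$$
\big|\B_s[\gamma^{(k_1)}(\tau_0),\dots,\gamma^{(k_m)}(\tau_0)]\big|\le Ch^{-md}f_{\B_s}(\gamma(\tau_0))\le CN^{md}s .
$$
The Wronskian of the powers $\tau^{\omega_j}$ is a power of $\tau$ times $\prod_{i<j}(\omega_j-\omega_i)\ne0$. Hence the matrix $(\gamma(\tau),\gamma'(\tau),\dots,\gamma^{(d)}(\tau))$ has a uniformly bounded inverse on $[1,2]$. It follows that $\|\B_s\|\le CN^{md}s$. Since $\|\B_s\|\to\|\B_0\|>0$, the claim holds with $\delta=1/(md(\nu+1))$.
\end{proof}

\section{Detection algorithm with an optimal number of iterations}

The algorithm combines a regular refinement with local cuts that depend on the input. Refinement alone confirms copositivity at mesh size about $\kappa^{-1/2}$. The cuts allow it to stop at mesh size about $\kappa^{-1/4}$.

The refinement is the one of Maubach \cite{Mau}. A simplex with ordered vertices $\bv_0,\dots,\bv_d$ has \emph{level} $k$ if the differences $\bv_l-\bv_{l-1}$ are, up to order and signs, the vectors $2^{-k}(\be_{j+1}-\be_j)$, $j\in[d]$. Thus $S_0$ has level $0$.

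Bisect the edge $\bv_0\bv_d$ at its midpoint. In a part that retains the original vertices $\bv_a,\dots,\bv_b$ with $a<b$, bisect $\bv_a\bv_b$ at its midpoint, and continue. After $d$ rounds there are $2^d$ \emph{children}. The vertices of a child are the points $(\bv_a+\bv_b)/2$ along a chain of intervals $[a,b]$, each obtained from the previous one by dropping an end point. So the children have level $k+1$.

We call $S_0$ and its descendants \emph{regular}. A regular simplex of level $k$ has volume $2^{-kd}\,{\rm vol}(S_0)$ and $\ell_\infty$-diameter at most $h_k=2^{1-k}$.

\begin{lemma}\label{l:count}
For any $\A$, at most $C2^{k(d-1)}$ regular simplices of level $k$ are neither accepted nor have a vertex where $f_\A<0$.
\end{lemma}

\begin{proof}
Write $f_\A$ on $H$ as a polynomial $g$ in $\by=(x_1,\dots,x_d)$. Suppose the simplex contains an $h_k$-flat point $\by$ for $g$. Expanding $g$ at $\by$ and using (\ref{e:polar}), we get $|\hat g-g(\by)|\le|g(\by)|/2$ for arguments in the simplex. So the simplex is accepted, or $g$ is negative on it. The simplices to be counted therefore lie in a set of measure $Ch_k$, by Lemma \ref{l:flat}(i).
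\end{proof}

The next lemma provides the local cuts. It uses an idea of Fefferman and Phong \cite{FP}: at the fourth-root scale, the even Taylor terms of a nonnegative function control the odd ones.

\begin{lemma}\label{l:local}
There is a constant $R\ge3$ with the following property. Let $g=g_0+g_1+g_2+g_3+r$ be a polynomial of degree at most $m$ on $\R^d$, where $g_j$ is homogeneous of degree $j$ and $r$ collects the terms of degree at least $4$. Assume that $g_0>0$, that $g(\bv)\ge0$ for $\|\bv\|_2\le R$, and that the absolute values of the coefficients of $r$ sum to at most $R^{-m}g_0$.

Choose orthonormal coordinates $\xi$ with $g_2=g_0\sum\theta_i\xi_i^2$. Then $\theta_i+3R^{-2}>0$. Put $a_i=(\theta_i+3R^{-2})^{1/2}$. If $\bv^1,\dots,\bv^m$ lie in the unit ball, in the half-space $g_1\ge0$, and in one closed chamber of the $d^2$ hyperplanes
\begin{equation}\label{e:planes}
\xi_i=0,\qquad a_i\xi_i=\pm a_j\xi_j\quad(i<j),
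\end{equation}
then $\hat g(\bv^1,\dots,\bv^m)>0$.
\end{lemma}

\begin{proof}
Normalize $g_0=1$. On the ball of radius $R$ we have $|r|\le1$, so $2+g_1+g_2+g_3\ge0$ there. Applying this to $\bv$ and $-\bv$ gives
\begin{equation}\label{e:odd}
|g_1+g_3|\le2+g_2\qquad(\|\bv\|_2\le R).
\end{equation}
Hence $\theta_i\ge-2R^{-2}$ and $a_i\ge1/R$.

Order the coordinates so that $a_1\ge\dots\ge a_d$, and write $g_3=\sum_{i\le j\le k}c_{ijk}\xi_i\xi_j\xi_k$. Fix $k$ and consider the box given by $|\xi_l|\le s_l:=Ra_k/(\sqrt d\,a_l)$ for $l\le k$ and $\xi_l=0$ for $l>k$. It lies in the ball, and on it $2+g_2\le2+R^2a_k^2\le3R^2a_k^2$. By (\ref{e:odd}) and equivalence of norms on cubic polynomials on the unit cube, $|c_{ijk}|s_is_js_k\le CR^2a_k^2$. That is,
\begin{equation}\label{e:cubic}
|c_{ijk}|\le Ca_ia_j/R\qquad(i\le j\le k),
\end{equation}
with $C$ independent of $R$.

Let $\xi^p$ be the coordinates of $\bv^p$, put $b_p=\max_ia_i|\xi_i^p|$, and let $D$ be the average of $b_pb_q$ over $p\ne q$. On a chamber, each $\xi_i$ has a fixed sign, and one index $i$ attains this maximum at all points. Therefore $\sum_ia_i^2\xi_i^p\xi_i^q\ge b_pb_q$. By (\ref{e:polar}) and (\ref{e:cubic}),
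$$
\hat g_1\ge0,\qquad \hat g_2\ge D-3R^{-2},\qquad|\hat g_3|\le C'D/R,\qquad|\hat r|\le R^{-m}.
$$
With $R=\max\{3,C'\}$ we obtain $\hat g\ge1-3R^{-2}-R^{-m}>0$.
\end{proof}

Lemma \ref{l:local} needs nonnegativity on a larger ball, which may fail near the boundary of $S_0$. We handle this by preliminary cuts. Put $\rho=R\sqrt d$, and let $k_0$ be the least $k$ with $h_k\le1/(n^2\rho)$.

Let $S$ be regular of level $k\ge k_0$, and write $h=h_k$. Some coordinate of its first vertex is at least $1/n$; renumber so that it is $x_n$. We use $\by=(x_1,\dots,x_d)$ as coordinates on $H$ and write $g(\by)$ for $f_\A$. By the choice of $k_0$,
\begin{equation}\label{e:chart}
\text{every }\by\ge{\bf 0}\text{ within $\ell_\infty$-distance $\rho h$ of $S$ belongs to }S_0 .
\end{equation}

Call $i\in[d]$ \emph{near} if $\min_Sy_i<\rho h$. If exactly one index is near, denote its coordinate by $t$ and the other coordinates by $\bw$, and write $g=\sum_{j=0}^mt^jp_j(\bw)$. Let $(t_0,\bw_0)$ be the first vertex of $S$. We call $S$ \emph{ordinary} if no index is near, or if exactly one is near and $\bw_0$ is $h$-flat for every $p_j$. Otherwise $S$ is \emph{exceptional}.

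The \emph{trial partition} of $S$ is constructed in two steps.

\smallskip\noindent{\bf Step 1.} If no index is near, do nothing.

If $S$ is ordinary with one near index, put $c_j=p_j(\bw_0)$. For $i<j$ with $c_ic_j\ne0$, put $\tau_{ij}=|c_i/c_j|^{1/(j-i)}$. Cut $S$ by the hyperplanes $t=\tau_{ij}(1+1/\rho)^l$ for integers $|l|\le l_0$, where $l_0$ is least with $(1+1/\rho)^{l_0}\ge4m$.

If $S$ is exceptional, then for each near $i$ cut $S$ by those hyperplanes $y_i=h^4(1+1/\rho)^l$, $l\ge0$, that meet it.

\smallskip\noindent{\bf Step 2.} Let $P$ be a piece that is not accepted, and let $s_i$ be its width in the coordinate $y_i$. Choose any stationary point $\bz$ of $g$ on $P$, that is, a point of $P$ with $\nabla g(\bz)^T(\by-\bz)\ge0$ for all $\by\in P$. Put
$$
\tilde g(\bv)=g\big(\bz+\sqrt d\,(s_1v_1,\dots,s_dv_d)\big).
$$
If $g(\bz)>0$ and all $\theta_i+3R^{-2}$ for $\tilde g$ are positive, cut $P$ by the images of the hyperplanes (\ref{e:planes}) for $\tilde g$.

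\smallskip
The trial \emph{succeeds} if all resulting simplices are accepted.

\begin{lemma}\label{l:trial}
Let $k\ge k_0$.

{\bf (i)} A trial partition at level $k$ has at most $C$ pieces if $S$ is ordinary, and at most $Ck^{nd}$ pieces if $S$ is exceptional. At most $C2^{k(d-2)}$ regular simplices of level $k$ are exceptional.

{\bf (ii)} There is a constant $C_1$ such that every trial at level $k$ succeeds if $\A$ is strictly copositive and $C_1\kappa(\A)h_k^4\le1$.
\end{lemma}

\begin{proof}
(i) Step 1 uses a bounded number of hyperplanes in the ordinary case, and at most $d$ families of $O(k)$ parallel hyperplanes in the exceptional case. So the first claim follows from Lemma \ref{l:cut}.

A simplex with two near indices lies in a set $\{y_i,y_j\le(\rho+1)h\}$. Now take an exceptional simplex with one near index. By Lemma \ref{l:flat}(ii), all its points satisfy $t\le(\rho+1)h$ and have $\bw$ not $4h$-flat for some $p_j$. Both kinds of set have measure at most $Ch^2$, by Lemma \ref{l:flat}(i), and there are at most $n^3$ choices of the coordinates involved. Comparing volumes gives the second claim.

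(ii) Normalize $\|\A\|=1$, so that $\mu=\mu(\A)\ge C_1h^4$. Call a piece $P$ from Step 1 \emph{deep} if, for every $i\in[d]$,
$$
\min_Py_i\ge\rho s_i\qquad\text{or}\qquad\max_Py_i\le h^4 .
$$
We show that Step 2 divides every deep piece into accepted simplices, and that all other pieces are already accepted.

Let $P$ be deep. In the coordinates $\bv$ it lies in the unit ball, and $\tilde g_1\ge0$ on it because $\bz$ is stationary. If $\|\bv\|_2\le R$, then $|y_i-z_i|\le\rho s_i$, and hence $y_i\ge-\rho h^4$ for all $i$. Replacing the negative coordinates of $\by$ by zero gives a point of $S_0$, by (\ref{e:chart}). Thus $\tilde g(\bv)\ge\mu-Ch^4$. Since $s_i\le h$, the coefficients of $\tilde g$ of degree at least $4$ have absolute sum at most $Ch^4$. Also $\tilde g_0\ge\mu$. For large $C_1$, Lemma \ref{l:local} applies and shows that all parts of $P$ are accepted.

An index that is not near satisfies the first alternative in the definition of deep. So does an index $i$ for which the range of $y_i$ on $P$ lies in an interval $[a,(1+1/\rho)a]$. Hence all pieces are deep if no index is near or if $S$ is exceptional.

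It remains to treat an ordinary $S$ with one near index. Let $[a,b]$ be the range of $t$ on a piece $P$. The interval $(a,b)$ contains none of the cutting values. If it meets some interval $[\tau_{ij}/(4m),4m\tau_{ij}]$, then $b\le(1+1/\rho)a$ and $P$ is deep. Suppose it meets none of them. Note that $c_0=g(0,\bw_0)>0$. On $(a,b)$, no two nonzero terms $|c_i|t^i$ are within a factor $4m$ of each other. By continuity, there is a single index $j$ with $c_j\ne0$ and
\begin{equation}\label{e:dom}
|c_i|t^i\le\frac1{4m}|c_j|t^j\qquad(i\ne j,\ a<t<b).
\end{equation}

Take $m$ points of $P$, and let $\varphi_i\ge0$ be the polar form of $t^i$ at these points. By (\ref{e:polar}), $a\varphi_i\le\varphi_{i+1}\le b\varphi_i$ for $i<m$. Letting $t\to b$ in (\ref{e:dom}) when $i>j$, and $t\to a$ when $i<j$, we obtain
$$
|c_i|\varphi_i\le\frac1{4m}|c_j|\varphi_j\qquad(i\ne j).
$$
Again by (\ref{e:polar}), the polar form of $t^i(\bw-\bw_0)^\beta$ is at most $\varphi_ih^{|\beta|}$ in absolute value. Since $\bw_0$ is $h$-flat for $p_i$, the polar form of $t^ip_i(\bw)$ differs from $c_i\varphi_i$ by at most $|c_i|\varphi_i/2$. Summing over $i$ gives
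$$
|\hat g-c_j\varphi_j|\le\Big(\frac12+m\cdot\frac32\cdot\frac1{4m}\Big)|c_j|\varphi_j=\frac78|c_j|\varphi_j .
$$
Taking all $m$ points equal to an interior point of $P$, where $g>0$, shows that $c_j>0$. Hence $\hat g\ge0$ on $P^m$, and $P$ is accepted.
\end{proof}

\begin{center}
\begin{tabular}{@{}l@{}}
\hline
\multicolumn{1}{c}{\bf Algorithm 5.1. Partition method with trial cuts}\\
\hline
{\bf Input:} $\A\in S_{m,n}$\\
\qquad start with a queue containing only $S_0$\\
\qquad while the queue is nonempty do\\
\qquad\qquad remove its first simplex $S$, and let $k$ be the level of $S$\\
\qquad\qquad if $f_\A<0$ at a vertex of $S$, return ``not copositive''\\
\qquad\qquad else if $S$ is accepted, discard $S$\\
\qquad\qquad else if $k\ge k_0$ and the trial for $S$ succeeds, discard its pieces\\
\qquad\qquad else append the $2^d$ children of $S$ to the queue\\
\qquad end while\\
\qquad return ``copositive''\\
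\hline
\end{tabular}
\end{center}

The algorithm does not use $\kappa(\A)$, and any answer it returns is correct. Its last two branches are sequences of bisections. Performing these one at a time, and not bisecting simplices that are already accepted, gives a run of the partition method. The number of iterations of that run is at most the number of simplices created.

\begin{theorem}\label{t:alg}
Let $\A\in S_{m,n}$.

{\bf (i)} If $\A$ is strictly copositive, Algorithm 5.1 stops after creating at most
$$
C\,\kappa(\A)^{(n-2)/4}
$$
simplices, including those of failed trials.

{\bf (ii)} If $\A$ is not copositive, Algorithm 5.1 stops after finitely many steps.
\end{theorem}

\begin{proof}
(i) Let $k_*$ be the least $k\ge k_0$ with $C_1\kappa(\A)h_k^4\le1$. Then $2^{k_*}\le C\kappa(\A)^{1/4}$. By Lemma \ref{l:trial}(ii), no level above $k_*$ enters the queue. By Lemmas \ref{l:count} and \ref{l:trial}(i), processing level $k$ creates at most
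$$
C2^{k(d-1)}+Ck^{nd}2^{k(d-2)}\le C'2^{k(d-1)}
$$
simplices. Since $d\ge2$, the sum over $k\le k_*$ is at most $C2^{k_*(d-1)}$.

(ii) Let $f_\A(\bx)<0$ with $\bx\in S_0$. A simplex containing $\bx$ is not accepted, and its trial fails. The levels are processed in increasing order and each is finite. So the algorithm, unless it has already stopped, reaches a simplex containing $\bx$ on which $f_\A$ is negative.
\end{proof}

Together with Theorem \ref{t:lower}, this determines the worst case.

\begin{corollary}
Let $m\ge4$. As $\kappa\to\infty$, the suprema of $N(\A)$ and of $T(\A)$ over strictly copositive tensors with $\kappa(\A)\le\kappa$ are both $\Theta(\kappa^{(n-2)/4})$. Moreover, $T(\A+\sigma\E)=O(\sigma^{-(n-2)/4})$ for every copositive $\A$, and this exponent cannot be lowered.
\end{corollary}

\begin{remark}
Theorem \ref{t:obl} is also sharp. On a simplex of level $k$, expand $f_\A$ at the mean of the $m$ arguments. The linear term has polar form zero, so $\A[\bx^1,\dots,\bx^m]\ge\mu(\A)-C\|\A\|h_k^2$. By Lemma \ref{l:count}, regular refinement without trials then needs $O(\kappa(\A)^{(n-2)/2})$ iterations.
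\end{remark}

\section{Examples}

We show that all three cases of Theorem \ref{t:tri} occur. Forms are identified with their tensors. If two forms are accepted on a set, then so is their product, because its multilinear form is an average of products of theirs.

\begin{example}
The Motzkin, Choi--Lam and Robinson sextics were tested in \cite{CHQ}. Longest-edge bisection did not stop on them within 100 iterations. All three are in case (a), so suitable bisections confirm them exactly, with $\sigma=0$.

On $x\ge y\ge z\ge0$, write the symmetric Robinson form as
$$
(x^2-y^2)^2(x^2+y^2-z^2)+z^2(x^2-z^2)(y^2-z^2).
$$
This has nonnegative coefficients in $x-y$, $y-z$ and $z$. So the six barycentric triangles are accepted.

The Motzkin and Choi--Lam forms are
$$
y^2(x^4+x^2y^2-3x^2z^2)+z^6\qquad\text{and}\qquad y^2(x^4+y^2z^2-3x^2z^2)+x^2z^4 .
$$
By the arithmetic-geometric mean inequality, their only zeros in $S_0$ are the barycenter and some of the vertices. The bracketed factors are positive at $\be_1$, so a neighborhood of $\be_1$ in $\R^3_+$ is accepted. By (\ref{e:exp}), all leading entries are positive in frames that start at $\be_1$. The other vertex zeros are symmetric to this one.

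Near the barycenter, each form equals $x^2y^2z^2(e^a+e^b+e^{-a-b}-3)$ for suitable local coordinates $(a,b)$ on $H$. Its Hessian on $H$ is therefore positive definite there, and the proof of Corollary \ref{c:second} applies to frames that start at the barycenter. This verifies condition (iii) of Theorem \ref{t:finite}.
\end{example}

\begin{example}
Let $f=x^2z^2-2xy^2z+2y^4$, a simpler form of the type found by Sloth \cite{Sloth}. In the standard frame, the nonzero entries are at $(1,1,3,3)$, $(1,2,2,3)$ and $(2,2,2,2)$. The second one is leading and negative, so no finite run exists. On the other hand, $(1-2^{-1/2})G\le f\le G$ on $\R^3_+$ for $G=x^2z^2+2y^4$. By Lemma \ref{l:log}, $f$ is in case (b).
\end{example}

\begin{example}
The tensor $\mathcal Q$ of Theorem \ref{t:lower} is in case (c), and $T(\mathcal Q+\sigma\E)=\Theta(\sigma^{-(n-2)/4})$.
\end{example}

\section{Conclusions}

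We characterized the tensors that the partition method can confirm, separated the cost of the relaxation into three regimes, and found the optimal worst-case number of iterations for every order $m\ge4$ and dimension $n\ge3$.

Our bounds count simplices, with $m$ and $n$ fixed. The constants are large, each cut in Step 2 requires a stationary point and a diagonalization, and we report no numerical experiments. Algorithm 5.1 is optimal in the worst case, but we do not claim that it matches the best run for each tensor in cases (a) and (b). A practical rule with that property, and the exact growth rates within cases (b) and (c), are left open.

\end{document}
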